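# ROUTING AFTER GENERATION: COMPETING WITH EVERY SELECTION UNDER DISTRIBUTIONAL LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A router with access to several cheap generative models can inspect their outputs before deciding which one to display. For a per-prompt loss, it simply displays the best. For a distributional loss such as the Fréchet Inception Distance (FID), the value of an output depends on the whole corpus, including outputs that do not yet exist. We ask whether an online router can still match the best of all $K^T$ selections in hindsight, with $K$ models and $T$ i.i.d. rounds.

We show that it can, for every bounded convex loss whose worst-case plug-in bias $b(n)$ on $n$ samples vanishes. One algorithm has regret $\tilde O(b(T)+1/T)$, with no class of routing functions, Lipschitz constant or dimension in the bound. Concentration at rate $n^{-1/p}$, $p\ge2$, therefore gives regret $\tilde O(T^{-1/p})$, which we show is optimal up to logarithms. The usual method for such problems, learning a dual price for each output, cannot give this result. We construct a convex loss that concentrates at nearly the parametric rate, but for which no number of samples suffices to learn accurate prices.

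## 1 INTRODUCTION

We consider online model routing when the router may look before it chooses. Anonymous (2026) formulated routing with *distributional* losses, which score the whole generated corpus and are assumed only to be convex, bounded and concentrated. That work observes that lightweight models can produce a second generation, never shown to the user, at little cost. It spends this generation on exploration and obtains regret $\tilde O((K\log|\mathcal F|/T)^{1/p})$ against a finite class $\mathcal F$ of routing functions. The displayed model is chosen without regard to either of the current outputs.

Once the outputs exist, however, the router can compare them. For a per-prompt loss this makes $\mathcal F$ unnecessary, since greedy selection does at least as well as every routing function. Is the same true, asymptotically, for distributional losses?

**Goals and High Level Formulation.** Let $\mathcal Z$ be the space of prompt–output pairs and $L$ a known loss on probability measures over $\mathcal Z$. In each round $1\le t\le T$:

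1. A prompt $p_t$ arrives and models $m_1,\dots,m_K$ respond.
2. The learner observes the *menu* $y^t\in\mathcal Z^K$, where $y^t_i=(p_t,m_i(p_t))$.
3. The learner irrevocably displays one entry $y^t_{i_t}$.

Writing $\hat\nu_T=\frac1T\sum_t\delta_{y^t_{i_t}}$ for the displayed corpus, we define
$$\mathrm{Reg}_T:=L(\hat\nu_T)-\min_{j_1,\dots,j_T\in[K]}L\Big(\frac1T\sum_{t=1}^T\delta_{y^t_{j_t}}\Big).\tag{1}$$

**Remark 1.** *Every routing function produces one of the selections in (1). Thus (1) bounds the regret against all classes $\mathcal F$ at once. A bound in terms of $\log|\mathcal F|/T$ is vacuous for $K^T$ comparators.*

**Remark 2** (On the number of generations). *For $K=2$ we use the same two generations per round as Anonymous (2026). In general, all $K$ are needed for (1). Suppose the models output independent fair bits and $L$ is the mean displayed bit. A learner that generates at most $q<K$ outputs per round has expected regret at least $2^{-q}-2^{-K}$.*

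**Summary of Contributions.**

1. Section 3: We bound the regret by $O(\log^3(KT))$ times the plug-in bias of $L$, plus $O(1/T)$. Against the best population-level selection rule, this determines the minimax rate up to logarithms *for each nonlinear loss satisfying our assumptions*. It gives $\tilde O(\sqrt{d/T})$ for FID and $\tilde O(d/T)$ for log-Vendi diversity in dimension $d$, with no eigenvalue conditions.
2. Section 4: We construct a loss with bias $O(\sqrt{\log(2n)/n})$ whose supporting linear functionals cannot be learned at any rate. For this loss our router has regret $\tilde O(T^{-1/2})$, while every online learner of dual prices has constant worst-case average regret.
3. Section C: We show that $T^{-1/p}$ is unavoidable in (1), even when the distribution of menus is known.

**Related work:** Besides Anonymous (2026), distributional objectives for choosing among generative models appear in Rezaei et al. (2024), Jafari & Farnia (2026) and Dibaei Nia & Farnia (2026). These works choose a model before seeing its output.

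The closest protocol is online stochastic convex programming (Agrawal & Devanur, 2015). There the objective is a Lipschitz function of an average of $d$-dimensional vectors, and the regret is controlled by that of an online learner of dual prices. That work also allows constraints and random arrival order, and on the losses it covers it is faster and loses fewer logarithms. Our result needs neither Lipschitz continuity nor a learnable dual.

Several of our ingredients have precedents. Solving an offline problem that contains the current request, and following its solution, is used by Hartline et al. (2011) and Kesselheim et al. (2014). Averaging over samples is in the spirit of bagging (Breiman, 1996). Geometrically increasing regularization appears in Allen-Zhu (2018) and Feldman et al. (2020). To our knowledge, their combination in Lemma 1 is new.

Shalev-Shwartz et al. (2010) showed that learnability of a problem forces the empirical optimal value to converge. Section 4 shows that the converse fails, even for improper learners. Our example is an instance of the "estimating the maximum" problem of Ben-David et al. (2019).

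## 2 THE LEARNING SETTING

Throughout, $\mathcal Z$ is a standard Borel space, and $\hat\mu_n$ is the empirical measure of $n$ i.i.d. draws from $\mu$. We write $\Delta_K$ for the probability simplex and $|\cdot|$ for the Euclidean norm.

**Assumption 1.** *The menus are i.i.d. from an unknown distribution $\mathcal D$. Entries within a menu may be dependent.*

**Assumption 2** (Convexity and boundedness). *$L$ is Borel, convex under mixtures, and takes values in $[0,B]$ for some $B>0$.*

**Assumption 3** (Vanishing bias). *As $n\to\infty$,*
$$b(n):=\sup_\mu\big|\mathbb E L(\hat\mu_n)-L(\mu)\big|\longrightarrow0.\tag{2}$$

Assumption 3 is weaker than concentration. Suppose that for all $\mu$, $n$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$|L(\hat\mu_n)-L(\mu)|\le C\big(\log(2/\delta)/n\big)^{1/p}.\tag{3}$$
This is implied by the concentration assumption of Anonymous (2026). For $p\ge1$, integrating over $\delta$ gives $b(n)\le2Cn^{-1/p}$. Adding a bounded per-round loss to $L$ leaves $b$ unchanged.

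**Example 1** (FID). *Let the generated and reference features lie in the ball of radius $R$ in $\mathbb R^d$. FID is convex (Anonymous, 2026, Lemma 9) and at most $4R^2$. By Lemma 7, $b(n)\le8R^2\sqrt{d/n}$.*

**Example 2** (Log-Vendi). *For unit features $\phi(z)\in\mathbb R^d$, let $\rho_\mu=\mathbb E_\mu\phi\phi^\top$ and $L(\mu)=\log d+\operatorname{tr}(\rho_\mu\log\rho_\mu)$. This is $\log d$ minus the log of the Vendi score (Friedman & Dieng, 2023). It is convex and lies in $[0,\log d]$. By Lemma 7, $b(n)\le d/n$.*

**Selection rules.** A *rule* is a measurable map $w:\mathcal Z^K\to\Delta_K$. Let $\mu_w$ be the law of $y_i$ when $y\sim\mathcal D$ and $i\sim w(y)$. The *excess loss* of a learner is
$$\mathrm{Exc}_T:=\mathbb E L(\hat\nu_T)-L^\star,\qquad L^\star:=\inf_wL(\mu_w).$$

**On the technical challenge:** A good rule is easy to describe. Place the current menu among $r-1$ fresh menus, solve the offline problem on all $r$, and follow the solution. By convexity this rule has loss at most $L^\star+b(r)$.

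However, the learner cannot afford fresh menus for each decision. Averaging over $k$ stored blocks approximates the rule only to accuracy $k^{-1/2}$, and $kr\lesssim T$. Even for a Lipschitz loss with $b(r)\approx r^{-1/2}$, this argument gives only $T^{-1/4}$. We need a way to remove the approximation error using very few blocks.

## 3 ROUTING TO COMPETE WITH EVERY SELECTION

For menus $Y=(y^1,\dots,y^r)$ and weights $v=(v_1,\dots,v_r)\in\Delta_K^r$, define the fractional corpus $\nu(Y,v)=\frac1r\sum_{s,i}v_{s,i}\delta_{y^s_i}$. For a rule $w$ and $\lambda>0$, let
$$V(Y;w,\lambda):=\operatorname*{argmin}_{v\in\Delta_K^r}\Big\{L(\nu(Y,v))+\frac\lambda r\sum_{s=1}^r|v_s-w(y^s)|^2\Big\}.\tag{4}$$
The objective is continuous (Lemma 5) and strictly convex, so the minimizer exists, is unique and is measurable. Its first component $V_1$ is the decision for the first menu. Set $J=\lceil\log_2(KT^4)\rceil$.

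---
**Algorithm 1** Solve, Average, Tighten (block size $r$)

1. Split $2J(r-1)$ menus into blocks $A_j,A_j'$, $0\le j<J$, each of size $r-1$.
2. Set $w_0\equiv(1/K,\dots,1/K)$ and $\lambda_j=2^jB/T$.
3. For $j=0,\dots,J-1$, define
$$w_{j+1}(y)=\tfrac12V_1\big((y,A_j);w_j,\lambda_j\big)+\tfrac12V_1\big((y,A_j');w_j,\lambda_j\big).$$
4. Return $w_J$.

---
**Algorithm 2** Routing After Generation

For $e=0,\dots,\lfloor\log_2T\rfloor$:

1. Run Algorithm 1 with $r_e=\lceil2^e/(2J)\rceil$ on the first $2J(r_e-1)<2^e$ menus.
2. In each round $t\le T$ with $2^e\le t<2^{e+1}$, draw $i_t\sim w_J(y^t)$.

---

Once each $w_j$ has been evaluated on its two blocks, a decision takes $2J$ convex programs in $Kr$ variables. The algorithm does not need to know $b$, $C$ or $p$.

**Theorem 1.** *Suppose Assumptions 1, 2, 3 hold and $T\ge2$.*

*(a) Algorithm 2 satisfies*
$$\mathbb E[\mathrm{Reg}_T]\le\mathrm{Exc}_T\le36J^2\log_2(2T)\,b(T)+\frac{2B}T.$$

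*(b) If $b(n)\le cn^{-\alpha}$ for all $n$, with $0<\alpha<1$, it also satisfies*
$$\mathrm{Exc}_T\le\frac{3c}{1-2^{\alpha-1}}\,J^{1+\alpha}T^{-\alpha}+\frac{2B}T.$$
*In particular, under (3) with $p\ge2$,*
$$\mathbb E[\mathrm{Reg}_T]=O\big(C\log(KT)^{1+1/p}\,T^{-1/p}+B/T\big).$$

*(c) Every algorithm has $\sup_{\mathcal D}\mathrm{Exc}_T\ge b(T)$.*

If $b(1)=0$, then $L$ is linear and greedy selection is optimal. Otherwise Lemma 6 gives $1/T\le12b(T)/b(1)$, so the minimax excess loss is $\tilde\Theta(b(T))$. Up to logarithms, selecting online from an unknown distribution costs only the worst-case bias of evaluating a corpus of size $T$.

Theorem 1 is proven in Section A. The idea is to accompany each computable rule $w_j$ by an ideal rule $u_j$, which uses fresh menus in place of the stored blocks. The variance of a solution to (4) is at most its mean squared distance from $w_j$, and the penalty has already charged for that distance. Averaging two solutions halves the variance, which pays for doubling the penalty. Hence
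$$L(\mu_{u_j})+\lambda_j\,\mathbb E_{y\sim\mathcal D}|u_j(y)-w_j(y)|^2$$
grows by at most $b(r)$ per stage in expectation. After logarithmically many stages, $\lambda_j$ is so large that the two rules are interchangeable.

## 4 ROUTING WHEN PRICES CANNOT BE LEARNED

One might expect Theorem 1 to hold because a concentrated convex loss can be replaced by a learned per-output loss. Call $g:\mathcal Z\to\mathbb R$ a *price* if $\mathbb E_\nu g\le L(\nu)$ for every finitely supported $\nu$. Primal–dual methods display the cheapest entry under the current price. Their analysis requires the prices to be nearly tight on the displayed data. The next result shows that this can be impossible even for i.i.d. data.

**Theorem 2.** *There are a countable $\mathcal Z$ and a convex loss $L$ with values in $[0,1]$, which is 1-Lipschitz in total variation, such that:*

*(a) $b(n)\le7\sqrt{\log(2n)/n}$, and (3) holds for every $p>2$ with some $C=C_p$.*

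*(b) Every finitely supported $\mu$ has a price with $\mathbb E_\mu g=L(\mu)$. Yet for every $n$, and every randomized procedure that maps $n$ i.i.d. samples to a price $\hat g$,*
$$\sup_{\mu\text{ finitely supported}}\mathbb E\big[L(\mu)-\mathbb E_\mu\hat g\big]\ge\tfrac12.$$

An average of prices is a price. Applying (b) to the average of an online learner's prices shows that its worst-case average regret, against the best fixed price, is at least $1/2$ at every horizon. Likewise, no family of prices with supremum $L$ obeys a distribution-free uniform law of large numbers, since empirical maximization would then contradict (b). Theorem 1 nevertheless gives routing regret $\tilde O(T^{-1/2})$ for this loss.

We prove Theorem 2 in Section B. The loss measures mode collapse: it is the largest mass of a set of pairwise similar outputs. The similarity graph has no induced four-cycle, so a sample contains few maximal cliques and the value of the loss is easy to estimate. The graph also comes from high-dimensional pseudomanifolds, which makes the unseen part of the heaviest clique unpredictable.

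## 5 CONCLUSION

A router that inspects its candidates can compete with every selection in hindsight. Convexity, boundedness and vanishing bias suffice, even when the loss has no learnable linearization. We have not determined which logarithmic factors are necessary, and we have treated only i.i.d. menus and expected regret.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been formally verified.

## REPRODUCIBILITY STATEMENT

Sections A to D contain the proofs. Beyond standard tools and the convexity of FID, the only external input is the existence theorem stated in Section B. There are no experiments.

## A OMITTED PROOFS FROM SECTION 3

For rules $u,w$, write $\|u-w\|^2=\mathbb E_{y\sim\mathcal D}|u(y)-w(y)|^2$. Jensen's inequality for $L$ is justified in Lemma 5.

**Lemma 1** (One stage). *Fix rules $u,w$ and $\lambda>0$, and abbreviate $V(Y)=V(Y;w,\lambda)$. Let $A,A'\sim\mathcal D^{r-1}$ be independent, and set*
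$$w^+(y)=\tfrac12V_1(y,A)+\tfrac12V_1(y,A'),\qquad u^+(y)=\mathbb E_AV_1(y,A).$$
*Then*
$$L(\mu_{u^+})+2\lambda\,\mathbb E\|u^+-w^+\|^2\le L(\mu_u)+\lambda\|u-w\|^2+b(r).$$

*Proof.* Let $Y\sim\mathcal D^r$. By uniqueness in (4), permuting the menus permutes the solution. Hence the pairs $(y^s,V_s(Y))$ all have the same law. The mean of the random measure $\nu(Y,V(Y))$ is therefore $\mu_{u^+}$, and Jensen's inequality gives
$$L(\mu_{u^+})\le\mathbb EL(\nu(Y,V(Y))).\tag{5}$$

For fixed $y$, the vector $w^+(y)$ averages two i.i.d. vectors with mean $u^+(y)$. Since the mean minimizes expected squared distance,
$$2\,\mathbb E\|u^+-w^+\|^2=\mathbb E|V_1(Y)-u^+(y^1)|^2\le\mathbb E|V_1(Y)-w(y^1)|^2=\mathbb E\frac1r\sum_s|V_s(Y)-w(y^s)|^2.\tag{6}$$

By (5) and (6), the left side of the lemma is at most the expected minimum in (4). Substituting the feasible point $v_s=u(y^s)$ bounds this by
$$\mathbb EL(\nu(Y,v))+\lambda\|u-w\|^2.$$
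Now select one entry from each $y^s$ independently according to $u(y^s)$. The selected entries are i.i.d. from $\mu_u$, and their empirical measure has conditional mean $\nu(Y,v)$ given $Y$. Convexity and (2) give $\mathbb EL(\nu(Y,v))\le L(\mu_u)+b(r)$. ∎

**Lemma 2** (One epoch). *Run Algorithm 1 with block size $r$, and apply $w_J$ to $n\le T$ fresh menus. The resulting corpus $\hat\nu$ satisfies*
$$\mathbb EL(\hat\nu)\le L^\star+Jb(r)+b(n)+2B/T.$$

*Proof.* Let $u_0$ be any rule. Given the blocks with index less than $j$, let $u_{j+1}$ be the rule $u^+$ of Lemma 1 for $(w_j,\lambda_j)$. Put
$$\Psi_j=L(\mu_{u_j})+\lambda_j\|u_j-w_j\|^2.$$
Conditionally on those blocks, $u_j$ and $w_j$ are fixed, while $A_j,A_j'$ are independent samples from $\mathcal D^{r-1}$. Lemma 1 thus gives $\mathbb E\Psi_{j+1}\le\mathbb E\Psi_j+b(r)$. As $\|u_0-w_0\|\le1$,
$$\mathbb E\Psi_J\le L(\mu_{u_0})+B/T+Jb(r).\tag{7}$$

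Condition on all the blocks. On each fresh menu, maximally couple the selections of $w_J$ and $u_J$. By Cauchy–Schwarz and a union bound, they differ somewhere with probability at most $\frac n2\sqrt K\|u_J-w_J\|$. The selections of $u_J$ are i.i.d. from $\mu_{u_J}$. The conditional expectation of $L(\hat\nu)$ is therefore at most
$$L(\mu_{u_J})+b(n)+\frac{Bn\sqrt K}2\|u_J-w_J\|\le\Psi_J+b(n)+\frac{B^2n^2K}{16\lambda_J},$$
using $ax\le\lambda x^2+a^2/(4\lambda)$. Since $\lambda_J\ge BKT^3$, the last term is at most $B/T$. Apply (7) and take the infimum over $u_0$. ∎

**Proof of Theorem 1.** Let $(j_t^\star)$ be the lexicographically first minimizer in (1), and define a rule by
$$w_i(y)=\frac1T\sum_t\Pr(j_t^\star=i\mid y^t=y).$$
The hindsight corpus has mean $\mu_w$, so its expected loss is at least $L(\mu_w)\ge L^\star$. Hence $\mathbb E[\mathrm{Reg}_T]\le\mathrm{Exc}_T$.

Let $n_e$ be the length of epoch $e$, so that $n_e\le2^e\le2Jr_e$ and $r_e\le T$. The displayed corpus is the mixture of the epoch corpora with weights $n_e/T$. Convexity and Lemma 2 give
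$$\mathrm{Exc}_T\le\frac1T\sum_e\big(Jn_eb(r_e)+n_eb(n_e)\big)+\frac{2B}T.$$

For (a), Lemma 6 bounds each summand by $(24J^2+12)Tb(T)$, and there are at most $\log_2(2T)$ epochs.

For (b), each summand is at most $3cJ^{1+\alpha}2^{e(1-\alpha)}$, and $\sum_e2^{e(1-\alpha)}\le T^{1-\alpha}/(1-2^{\alpha-1})$.

For (c), let all entries of a menu equal a single draw from $\mu$. Every algorithm then has $\mathrm{Exc}_T=\mathbb EL(\hat\mu_T)-L(\mu)$, which is nonnegative by Jensen's inequality. Take the supremum over $\mu$. ∎

## B OMITTED PROOFS FROM SECTION 4

Januszkiewicz & Świątkowski (2003; 2006) constructed finite flag-no-square pseudomanifolds without boundary in every dimension. In terms of their 1-skeleta, the statement is as follows.

> *For every $M\ge2$ there is a finite nonempty graph $\Gamma_M$ with no induced four-cycle, in which every maximal clique has $M$ vertices and every clique with $M-1$ vertices lies in exactly two maximal cliques.*

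Let $\mathcal Z$ be the vertex set of the disjoint union of all $\Gamma_M$, and define
$$L(\mu)=\sup\{\mu(Q):Q\text{ is a clique}\}.$$
This loss is convex, lies in $[0,1]$, and is 1-Lipschitz in total variation. The indicator of a clique is a price, and for finitely supported $\mu$ one such price is tight.

We first reprove a known counting bound (Farber, 1989).

**Lemma 3.** *A graph on $h\ge1$ vertices with no induced four-cycle has at most $h^2$ maximal cliques.*

*Proof.* Induct on $h$, and fix a vertex $v$. Consider the maximal cliques $Q$ for which $Q\setminus\{v\}$ is maximal after $v$ is deleted. They map injectively to maximal cliques of the smaller graph, so there are at most $(h-1)^2$ of them when $h\ge2$.

Any other maximal clique $Q$ contains $v$, and some $u\notin Q$ is adjacent to all of $Q\setminus\{v\}$. By maximality, $u$ is not adjacent to $v$. The common neighbors of $u$ and $v$ form a clique, as otherwise there would be an induced four-cycle. Hence $Q$ consists of $v$ and these common neighbors. So $u$ determines $Q$, which leaves at most $h-1$ further cliques. ∎

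**Lemma 4.** *Let $S$ be a clique of $\Gamma_M$ with $|S|<M$. Choose a maximal clique $H\supset S$ uniformly, and then $v\in H\setminus S$ uniformly. For every clique $Q$, $\Pr(v\in Q)\le1/2$.*

*Proof.* Let $H'=(H\setminus\{v\})\cup\{v'\}$ be the other maximal clique containing $H\setminus\{v\}$. The pair $(H,v)$ is uniform among the admissible pairs, and $(H,v)\mapsto(H',v')$ is an involution on them. Thus $v$ and $v'$ have the same law. They are not adjacent, since $H$ is maximal, so $Q$ contains at most one of them. Therefore $2\Pr(v\in Q)\le1$. ∎

**Proof of Theorem 2.** (a) Draw $z_1,z_1',\dots,z_n,z_n'$ i.i.d. from $\mu$. Let $\mathcal Q$ be the family of maximal cliques of the graph induced on these points. It has at most $4n^2$ members by Lemma 3, and
$$L(\hat\mu_n)-L(\hat\mu_{2n})\le\max_{Q\in\mathcal Q}\frac1{2n}\sum_{s=1}^n\big(\mathbf 1_Q(z_s)-\mathbf 1_Q(z_s')\big).$$
Swapping $z_s$ with $z'_s$ preserves $\mathcal Q$ and the joint law, so we may insert independent random signs. The sub-Gaussian maximal inequality gives
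$$\mathbb EL(\hat\mu_n)-\mathbb EL(\hat\mu_{2n})\le\frac{\sqrt{2n\log(4n^2)}}{2n}=\sqrt{\frac{\log(2n)}n}.$$
On a countable space, $\hat\mu_n\to\mu$ almost surely in total variation. Summing over $n,2n,4n,\dots$ yields
$$0\le\mathbb EL(\hat\mu_n)-L(\mu)\le\sqrt{\frac{\log(2n)}n}\sum_{j\ge0}\sqrt{\frac{j+1}{2^j}}\le7\sqrt{\frac{\log(2n)}n}.$$
The lower bound holds because $L$ is a supremum of expectations.

By McDiarmid's inequality, with probability at least $1-\delta$, the error $|L(\hat\mu_n)-L(\mu)|$ is at most $b(n)+\sqrt{\log(2/\delta)/(2n)}$. The error is also at most 1, so (3) follows for every $p>2$.

(b) Take $M>n$. Choose a maximal clique $H$ of $\Gamma_M$ uniformly, and let $\mu$ be uniform on $H$, so that $L(\mu)=1$. Let $S$ be the set of sampled vertices. Given the sample and $\hat g$, the clique $H$ is uniform among the maximal cliques containing $S$.

Let $\bar\mu$ be the conditional mean of $\mu$. By Lemma 4, every clique $Q$ satisfies
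$$\bar\mu(Q)\le\frac{|S|}M+\frac12\Big(1-\frac{|S|}M\Big)\le\frac12+\frac n{2M}.$$
Since $\hat g$ is a price, the conditional expectation of $\mathbb E_\mu\hat g$ is
$$\mathbb E_{\bar\mu}\hat g\le L(\bar\mu)\le\frac12+\frac n{2M}.$$
Some $H$ therefore has expected gap at least $\frac12-\frac n{2M}$. Let $M\to\infty$. ∎

## C LOWER BOUNDS

Theorem 1(c) concerns excess loss. The hindsight comparator also suffers plug-in bias, so regret needs a separate argument. We use the random graph behind cuckoo hashing (Pagh & Rodler, 2004).

**Theorem 3** (Hindsight Lower Bound). *For all $p\ge2$, $C>0$, $K\ge2$ and $T\ge1536$, there are a convex loss with values in $[0,C]$ satisfying (3), and a menu distribution, such that every online algorithm has*
$$\mathbb E[\mathrm{Reg}_T]\ge CT^{-1/p}/3072.$$

*Proof.* Let two models output independent uniform elements of $[4T]$, and let any other models copy the second. The loss ignores prompts. Define
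$$G(\mu)=\sum_{x\in[4T]}\big(\mu(x)-1/T\big)_+,\qquad L=\tfrac C2T^{-1/p}G.$$
The function $G$ is convex, lies in $[0,1]$, and is 1-Lipschitz in total variation. On a corpus of size $T$, it is the fraction of outputs that repeat an earlier one.

*Concentration.* Let $\ell=\log(2/\delta)$. We have $\mathbb E\,\mathrm{TV}(\hat\mu_n,\mu)\le\sqrt{T/n}$. By McDiarmid's inequality, with probability at least $1-\delta$,
$$\mathrm{TV}(\hat\mu_n,\mu)\le\min\big\{1,2\sqrt{T\ell/n}\big\}\le2(T\ell/n)^{1/p}.$$
This proves (3).

*Hindsight.* View the menus as $T$ random edges on $4T$ vertices. The expected number of cycles, including loops and parallel pairs, is at most $\sum_{k\ge1}(2T)^k(4T)^{-k}=1$. Deleting at most one edge per cycle leaves a forest. Root each tree and let each edge select its child endpoint. These selections are distinct, so the best selection has at most one repeat in expectation.

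*Online.* Let $D_t$ count the learner's repeats after $t$ rounds. Given the past, both entries of the next menu have already been displayed with probability $((t-D_t)/(4T))^2$. Suppose $\mathbb ED_T<T/4$. Then $\mathbb E(t-D_t)\ge T/4$ for $T/2\le t<T$, and there are at least $T/3$ such $t$. Each contributes at least $1/256$ to $\mathbb ED_T$. Thus $\mathbb ED_T\ge T/768$, which also holds when $\mathbb ED_T\ge T/4$.

The expected regret for $G$ is at least $1/768-1/T\ge1/1536$. Rescaling gives the claim. ∎

## D SUPPORTING LEMMAS ON CONVEXITY AND BIAS

**Lemma 5** (Continuity and Jensen's inequality). *Under Assumptions 2 and 3, $L$ is uniformly continuous in total variation. Moreover, $L(\mu)\le\mathbb EL(\nu)$ for every random probability measure $\nu$ with mean $\mu$.*

*Proof.* Coupling two samples of size $n$ gives $|L(\mu)-L(\mu')|\le2b(n)+nB\,\mathrm{TV}(\mu,\mu')$ for every $n$. This proves uniform continuity.

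Let $\bar\nu$ be the average of $k$ independent copies of $\nu$. Draw $n$ points from $\bar\nu$, each by choosing a uniform copy and then sampling from it. With probability at least $1-n^2/k$, the chosen indices are distinct. On that event the points are i.i.d. from $\mu$. Hence
$$L(\mu)-b(n)\le\mathbb EL(\hat\mu_n)\le\mathbb EL(\bar\nu)+b(n)+Bn^2/k.$$
Convexity gives $\mathbb EL(\bar\nu)\le\mathbb EL(\nu)$. Let $k\to\infty$ and then $n\to\infty$. ∎

The next lemma compares biases at different sample sizes. It uses the genealogy of repeated resampling, familiar from the Wright–Fisher model (Kingman, 1982).

**Lemma 6.** *Under Assumptions 2 and 3, $n\,b(n)\le12N\,b(N)$ for all $1\le n\le N$.*

*Proof.* Fix $\mu$ and let $k=\lfloor6N/n\rfloor$. Generation 1 consists of $N$ i.i.d. draws from $\mu$. Each of the $N$ members of a later generation copies an independent uniform member of the previous one. Let $\nu_k$ be the empirical measure of generation $k$. Applying (2) conditionally $k$ times gives
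$$\mathbb EL(\nu_k)\le L(\mu)+kb(N).\tag{8}$$

Let $a_j$ count the ancestors of generation $k$ in generation $k-j$, so that $a_0=N$. By the Bonferroni inequalities,
$$\mathbb E[a_{j+1}\mid a_j=a]=N\big(1-(1-1/N)^a\big)\le a-\frac{\binom a2}N+\frac{\binom a3}{N^2}\le a-\frac{a(a-1)}{3N}.$$
Thus $x_j=\mathbb E(a_j-1)$ satisfies $x_{j+1}\le x_j-x_j^2/(3N)$. Induction gives $x_j\le3N/(j+3)$. In particular $x_{k-1}\le n/2$, so Markov's inequality gives $\Pr(a_{k-1}\le n)\ge1/2$.

Condition on the genealogy. Then $\nu_k$ is a weighted empirical measure of $a_{k-1}$ i.i.d. draws from $\mu$, with fixed weights. Its expected loss is at least $L(\mu)$ by Lemma 5.

If $a_{k-1}\le n$, add independent points of weight zero until there are $n$. All cyclic shifts of the weights give the same law, and their average gives $\hat\mu_n$. By convexity, the conditional expected loss is then at least $\mathbb EL(\hat\mu_n)$. Combining with (8),
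$$\tfrac12\big(\mathbb EL(\hat\mu_n)-L(\mu)\big)\le kb(N).$$
Take the supremum over $\mu$. ∎

**Lemma 7.** *The bias bounds in Examples 1 and 2 hold.*

*Proof.* For FID, let $\theta,\Sigma$ be the feature mean and covariance, and let $\|\cdot\|_*$ be the nuclear norm. Then
$$L(\mu)=\mathbb E_\mu|x-\theta_{\rm ref}|^2+\operatorname{tr}\Sigma_{\rm ref}-2\|\Sigma_{\rm ref}^{1/2}\Sigma^{1/2}\|_*.$$
Only the last term is biased. Since $\|\Sigma_{\rm ref}^{1/2}\|_F\le R$, the bias is at most $2R\,\mathbb E\|W\|_F$, where $W=\Sigma^{1/2}-\hat\Sigma^{1/2}$.

Work on the range of $\Sigma$, which almost surely contains that of $\hat\Sigma$. Let $(\sigma_i,e_i)$ and $(\hat\sigma_j,f_j)$ be orthonormal eigenpairs of $\Sigma$ and $\hat\Sigma$. Then
$$e_i^\top(\Sigma-\hat\Sigma)f_j=(\sqrt{\sigma_i}+\sqrt{\hat\sigma_j})\,e_i^\top Wf_j,$$
so $\|W\|_F\le\|\Sigma^{-1/2}(\Sigma-\hat\Sigma)\|_F$. With $\xi_s=x_s-\theta$ and sample mean $\bar\xi$,
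$$\hat\Sigma-\Sigma=\frac1n\sum_s(\xi_s\xi_s^\top-\Sigma)-\bar\xi\bar\xi^\top.$$
We have $|\xi_s|\le2R$ and $\mathbb E|\Sigma^{-1/2}\xi_s|^2\le d$. After multiplication by $\Sigma^{-1/2}$, each of the two terms therefore has expected Frobenius norm at most $2R\sqrt{d/n}$. This gives $b(n)\le8R^2\sqrt{d/n}$.

For log-Vendi, work on the range of $\rho=\rho_\mu$, and let $\hat\rho=\rho_{\hat\mu_n}$. The bias equals $\mathbb E\operatorname{tr}[\hat\rho(\log\hat\rho-\log\rho)]$, which is nonnegative by convexity. Expanding in the two eigenbases and using $x\log(x/y)\le x^2/y-x$ bounds it by $\mathbb E\operatorname{tr}(\hat\rho^2\rho^{-1})-1$. Since $\mathbb E\hat\rho^2=(1-\frac1n)\rho^2+\frac1n\rho$, this is at most $(d-1)/n$. ∎
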